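# An Inertial Subgradient Projection Algorithm with Optimal Complexity log²(1/ε) for Nondegenerate Nonsmooth Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Subgradient projection methods for equilibrium problems have been analysed under a Hausdorff–Lipschitz condition on the diagonal subdifferential. For monotone bifunctions, this condition rules out kinks. We require only a one-sided Lipschitz condition, and only at the solution. We consider pseudomonotone, hypomonotone problems with bounded subgradients on a bounded closed convex subset of a Hilbert space, under an error bound and a relative interior condition. We give an inertial algorithm that uses one arbitrary subgradient and one projection per step. It comes within distance ε of the solution in O(log²(1/ε)) steps, independently of the dimension and without knowing where the kinks are. This order is optimal: in infinite dimension, every randomized algorithm with local information needs Ω(log²(1/ε)) queries, even for strongly convex minimization. For continuous monotone semialgebraic problems on compact sets, our assumptions hold after almost every linear perturbation.

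**Keywords:** *equilibrium problem, subgradient, projection, pseudomonotone, inertial technique, oracle complexity*

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:C\times H\to\mathbb R$ satisfy $f(x,x)=0$, with $f(x,\cdot)$ convex and continuous for each $x\in C$. We study the equilibrium problem (Blum & Oettli, 1994)

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \tag{EPs}$$

Its solution set is denoted by $Sol(EPs)$. We write $T(x)=\partial f(x,\cdot)(x)$ for the diagonal subdifferential.

Subgradient projection methods are attractive because they need only elements of $T$ and projections onto $C$. Van Thang (2023) proposed an inertial method of this kind for pseudomonotone bifunctions on $H\times H$. He studied its weak convergence under the condition

$$\rho(T(x),T(y))\le L\|x-y\|\quad\forall x\in H,\ y\in C, \tag{1}$$

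where $\rho$ is the Hausdorff distance. For monotone bifunctions, however, (1) forces $T$ to be single-valued on $C$ (Remark 4). The first example of that paper has a kink along a hyperplane, and the Lipschitz inequality is checked only between points of the hyperplane. This suggests a question. *How fast can a subgradient projection method be when the solution lies on a kink of unknown position, and the problem is regular only along that kink?*

The two extreme cases are understood. Linear convergence holds for Lipschitz monotone operators with an error bound (Tseng, 1995), and for convex functions that grow sharply in every direction (Goffin, 1977). Without further structure, even strongly convex nonsmooth minimization needs a power of $1/\varepsilon$ subgradients in high dimension (Nemirovski & Yudin, 1983).

The intermediate case is sharp in some directions and smooth in the others. It is the subject of VU-theory and partial smoothness (Lemaréchal et al., 2000; Lewis, 2002). The closest result to ours is due to Davis and Jiang (2025). For functions with quadratic growth and a suitably regular active manifold, their parameter-free method locally needs $O(\log^3(1/\varepsilon))$ function values and subgradients. Linear rates are available for finitely many smooth pieces, with methods whose size depends on the number of pieces (Han & Lewis, 2023; Zhang & Sra, 2025). All these methods use the values of an objective function, which a general equilibrium problem does not have.

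Under conditions (M1)–(M4) of Section 3, we determine the dependence of the complexity on the accuracy.

- An inertial subgradient projection algorithm needs $O(\log^2(1/\varepsilon))$ steps from any starting point in $C$ (Theorem 9). The same order is attainable without knowing any constant of the problem (Corollary 10).
- In infinite dimension, $\Omega(\log^2(1/\varepsilon))$ local queries are necessary, with all constants of the problem fixed (Theorem 11). Hence no dimension-free linear rate exists on this class.
- The conditions hold for almost every linear perturbation of a continuous monotone semialgebraic problem on a compact set (Theorem 12).

We need no objective function and no active manifold. For convex minimization, the exponent 3 is thus replaced by 2 (Example 2), although Davis and Jiang also treat nonconvex functions outside our assumptions. Our constants are polynomial in the condition numbers but very large, and we make no claim about practical speed.

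The outer loop of the algorithm is an inexact proximal point method, whose behaviour under an error bound is classical (Rockafellar, 1976; Leventhal, 2009). The main ingredient is the inner loop, which extrapolates away from a fixed anchor. Sharpness suppresses the extrapolation across the kink, while motion along the kink is amplified geometrically. The general idea of extrapolating along a valley goes back to the ravine method of Gelfand and Tsetlin (1961).

Section 2 collects the tools. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bound. Section 5 gives examples and the genericity theorem.

## 2. Preliminaries

For nonempty sets $X,Y\subset H$, put $d(X,Y)=\sup_{x\in X}\inf_{y\in Y}\|x-y\|$. Then $\rho(X,Y)=\max\{d(X,Y),d(Y,X)\}$. We denote closed balls by $B(x,r)$, the metric projection onto $C$ by $\Pi_C$, and the normal cone by $N_C$. The map $\Pi_C$ is nonexpansive, and $w-\Pi_C(w)\in N_C(\Pi_C(w))$. For $x\in C$ and $M>0$, set

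$$A(x)=T(x)+N_C(x),\qquad A_M(x)=T(x)+\big(N_C(x)\cap B(0,2M)\big).$$

**Definition 1.** The bifunction $f$ is called

(a) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(b) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;

(c) *$L$-hypomonotone* if $f(x,y)+f(y,x)\le L\|x-y\|^2$ for all $x,y\in C$.

Monotone bifunctions satisfy both (b) and (c). The next lemma is the Moreau–Rockafellar sum rule for $f(x,\cdot)$ and the indicator function of $C$.

**Lemma 2.** *For $x\in C$, one has $g\in A(x)$ if and only if $\langle g,y-x\rangle\le f(x,y)$ for all $y\in C$. In particular, $x\in Sol(EPs)$ if and only if $0\in A(x)$.*

**Lemma 3** (Blum & Oettli, 1994; Combettes & Hirstoaga, 2005). *Let $\Phi:C\times C\to\mathbb R$ be monotone and vanish on the diagonal. Suppose that $\Phi$ is convex and lower semicontinuous in its second variable, and upper semicontinuous along segments in its first. For every $c\in H$ and $\lambda>0$, there is $p\in C$ such that*

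$$\Phi(p,y)+\lambda\langle p-c,y-p\rangle\ge0\quad\forall y\in C.$$

**Remark 4.** Suppose that $f$ is defined and monotone on $H\times H$ and that (1) holds. A standard argument shows that $T$ is single-valued on $C$. Take $y\in C$ and $U,U'\in T(y)$. By (1), there are $U_t\in T(y+t(U'-U))$ with $U_t\to U$ as $t\downarrow0$. Monotonicity gives $\langle U_t-U',U'-U\rangle\ge0$, and in the limit $U=U'$.

## 3. Inertial subgradient projection algorithm

We assume that there are $x^*\in Sol(EPs)$ and positive constants $M,R,L,\kappa,\mu$ with the following properties.

**(M1)** $\operatorname{diam}C\le R$, and $\|U\|\le M$ for all $x\in C$ and $U\in T(x)$. For each $y\in C$, $f(\cdot,y)$ is upper semicontinuous along segments of $C$.

**(M2)** $f$ is $L$-hypomonotone, and $f(y,x^*)\le0$ for all $y\in C$. The latter holds whenever $f$ is pseudomonotone.

**(M3)** $\|y-x^*\|\le\kappa\|g\|$ for all $y\in C$ and $g\in A(y)$.

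**(M4)** There is a closed subspace $V$ such that $V\cap B(0,\mu)\subset A(x^*)$ and

$$\|Qg\|^2\le L^2\|y-x^*\|^2+L\mu\|P(y-x^*)\|\quad\forall y\in C,\ g\in A_M(y). \tag{2}$$

Here $P$ is the orthogonal projection onto $V$, and $Q=I-P$.

After decreasing $\mu$ and increasing $L$, we may and do assume that $\mu\le\min\{M,LR\}$ and $\kappa L\ge1$. Condition (M3) makes the solution unique.

The main case of (M4) is the following. Suppose that $0$ is an interior point of $A(x^*)$ relative to its closed span $V$, which is a form of strict complementarity. Then (2) follows from

$$d\big(A_M(y),A(x^*)\big)\le L\|y-x^*\|\quad\forall y\in C. \tag{3}$$

Condition (3) is one side of a Hausdorff–Lipschitz inequality, imposed at a single point and with the constraint included. Both $V$ and $V^\perp$ may be infinite-dimensional. The algorithm uses neither of them.

**Algorithm 1.** *Choose $z^0\in C$ and $\varepsilon\in(0,R/2]$. Put*

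$$G=3M+10LR,\qquad \theta=\frac\mu G,\qquad \delta=\frac1{20\kappa^2L^2},\qquad \tau=\frac{\delta^2}8,$$

$$\sigma=10^{-5}\tau\theta,\qquad \alpha=10^{-3}\theta\sigma^2,\qquad J=\lceil\sigma^{-1}\ln(1/\tau)\rceil,\qquad n=0.$$

*Step 1.* Set $x^n=\Pi_C(z^n)$ and $r_n=(1-\delta)^nR$. If $r_n\le\varepsilon$, return $x^n$. Otherwise, set $a=z^n$ and $h_n=\sigma Lr_n^2/G^2$. Let $K_n$ be the least integer with

$$(1+\alpha)^{K_n}\ge1+\alpha\,\frac{G^2}{L^2r_n^2}. \tag{4}$$

*Step 2 (one cycle).* Set $u_0=a$. For $k=0,\dots,K_n-1$, compute

$$w_k=u_k+\alpha(u_k-a),\qquad y_k=\Pi_C(w_k),$$

take any $U_k\in T(y_k)$, and set

$$\Xi_k=U_k+2M\frac{w_k-y_k}{\|w_k-y_k\|}+2L(w_k-x^n),\qquad u_{k+1}=w_k-h_n\Xi_k.$$

The fraction is read as $0$ when $w_k=y_k$. At the end of the cycle, replace $a$ by $u_{K_n}$.

*Step 3.* Repeat Step 2 until $J$ cycles have been made. Then set $z^{n+1}=a$, increase $n$ by one, and go to Step 1.

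**Remark 5.** The inertial term is responsible for the speed. In the limit $\alpha\to0$, rule (4) gives cycles of length about $G^2/(Lr_n)^2$. For fixed $\alpha>0$, their length is $O(\log(1/r_n))$.

In Lemmas 6–8 and the proof of Theorem 9, we translate the space so that $x^*=0$. Lemma 2 and (M2) give

$$\langle g,y\rangle\ge0,\qquad \langle g-g',y-y'\rangle\ge-L\|y-y'\|^2 \tag{5}$$

for all $y,y'\in C$, $g\in A(y)$ and $g'\in A(y')$.

For the three lemmas, fix $n$ and write $r=r_n$, $h=h_n$, $K=K_n$ and $c=x^n$. Assume that $\|c\|\le r$, and put

$$\omega=\omega_n=2000\,Lr^2/\mu .$$

For $w\in H$, we write

$$y=\Pi_C(w),\qquad g=U+2M\frac{w-y}{\|w-y\|},\qquad \Xi=g+2L(w-c),$$

where $U\in T(y)$ is arbitrary. Then $g\in A_M(y)$, and

$$\|y\|\le\|w\|,\qquad \|g\|\le3M,\qquad \langle g,w-y\rangle\ge M\|w-y\|. \tag{6}$$

**Lemma 6.** *There is $p\in C$ such that $\|p\|\le(1-2\delta)r$ and $\langle\Xi,w-p\rangle\ge L\|w-p\|^2$ for every $w\in H$.*

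*Proof.* Apply Lemma 3 with $\lambda=L$ to the monotone bifunction $f(x,y)+L\langle x-c,y-x\rangle$. By Lemma 2, the resulting point satisfies $2L(c-p)\in A(p)$. So (5) gives $\langle c-p,p\rangle\ge0$, and (M3) gives $\|p\|\le2\kappa L\|c-p\|$. Therefore

$$r^2\ge\|c\|^2\ge\|p\|^2+\|c-p\|^2\ge(1+5\delta)\|p\|^2.$$

Since $\delta\le1/20$, we have $(1-2\delta)^2(1+5\delta)\ge1$. This proves the first claim.

For the second claim, write

$$\langle\Xi,w-p\rangle=\langle g+2L(y-c),y-p\rangle+\langle g+2L(y-c),w-y\rangle+2L\langle w-y,w-p\rangle.$$

By (5), the first term is at least $L\|y-p\|^2$. The second is nonnegative by (6) and because $c\in C$. Finally,

$$\|y-p\|^2+2\langle w-y,w-p\rangle=\|w-p\|^2+\|w-y\|^2.\qquad\blacksquare$$

**Lemma 7.** *Suppose that $\|w\|\le4r$ and $\|Pw\|\le2\omega$. Then:*

(a) $\|\Xi\|\le G$ *and* $\|Q\Xi\|\le200Lr$;

(b) *if $\|Pw\|\ge\omega/4$, then $\langle\Xi,Pw\rangle\ge\frac\mu4\|Pw\|$.*

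*Proof.* Put $t=\|Qg\|$. By (5) and (6),

$$M\|w-y\|\le\langle g,w\rangle\le3M\|Pw\|+t\|w\|.$$

Since $\mu\le M$, it follows that

$$\mu\|Py\|\le\mu\|Pw\|+\mu\|w-y\|\le4\mu\|Pw\|+t\|w\|.$$

Insert this in (2), and use $Lt\|w\|\le\frac12t^2+\frac12L^2\|w\|^2$. We get $t^2\le3L^2\|w\|^2+8L\mu\|Pw\|$, and hence

$$t\le7Lr+\sqrt{8L\mu\|Pw\|}\le186Lr. \tag{7}$$

As $\|2L(w-c)\|\le10Lr\le10LR$, part (a) follows.

Next, use (5) with $y'=0$ and $g'$ ranging over $V\cap B(0,\mu)$. This gives $\langle g,y\rangle\ge\mu\|Py\|-L\|y\|^2$. Together with (6), we obtain $\langle g,w\rangle\ge\mu\|Pw\|-16Lr^2$. The first inequality of (7) gives

$$\langle Qg,w\rangle\le4rt\le28Lr^2+\tfrac\mu2\|Pw\|+64Lr^2.$$

Also, $2L\langle w-c,Pw\rangle\ge2L(\|Pw\|^2-r\|Pw\|)\ge-Lr^2/2$. Consequently,

$$\langle\Xi,Pw\rangle\ge\tfrac\mu2\|Pw\|-109Lr^2.$$

If $\|Pw\|\ge\omega/4$, then $\frac\mu4\|Pw\|\ge125Lr^2$, and (b) follows. ∎

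The next lemma is the core of the analysis. One cycle makes progress at a rate independent of $r$, although its stepsize is of order $r^2$.

**Lemma 8.** *Let $p$ be as in Lemma 6. Put*

$$\eta_k=h(1+\alpha)^{K-1-k},\qquad S=\sum_{k=0}^{K-1}\eta_k.$$

*Then $\sigma\le SL\le2\sigma$. If a cycle starts from a point $a$ with $\|a-p\|\le2r$ and $\|Pa\|\le\omega$, then:*

(a) $\|Pu_{k+1}\|\le\max\{\omega/2,\ \|Pu_k\|-h\mu/16\}$ *for $0\le k<K$;*

(b) $\|u_K-p\|^2\le(1-SL)\|a-p\|^2+4\tau SLr^2$.

*Proof.* Let $S_k=h((1+\alpha)^k-1)/\alpha$, so that $S=S_K$. By (4), $K$ is the first index with $S_KL\ge\sigma$. We have $S_K=(1+\alpha)S_{K-1}+h$ and $hL\le\sigma/100$. Hence $SL\le2\sigma$. The choice of parameters also gives

$$hG^2=\sigma Lr^2,\qquad \alpha\omega=2\cdot10^{-5}\tau\,h\mu,\qquad \theta\le\tfrac13. \tag{8}$$

Unrolling Step 2 yields

$$w_k-a=-\sum_{i<k}h(1+\alpha)^{k-i}\,\Xi_i,\qquad u_K-a=-\sum_{k<K}\eta_k\Xi_k. \tag{9}$$

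For $k<K$, the coefficients in the first sum add up to at most $S$.

*Part (a).* We argue by induction on $k$. Suppose that $\|Pu_k\|\le\omega$ and that Lemma 7 applies to $w_0,\dots,w_{k-1}$. Then $\|P(w_k-u_k)\|\le2\alpha\omega$, so $\|Pw_k\|\le2\omega$. By (9),

$$\|Q(w_k-a)\|\le200SLr,\qquad \|P(w_k-a)\|\le\min\{3\omega,SG\}.$$

It follows that

$$\|w_k-a\|^2\le(400\sigma r)^2+3\omega SG\le(1.6\cdot10^5\sigma^2+0.12\tau)r^2\le\tau r^2. \tag{10}$$

Since $\|a\|\le3r$, we get $\|w_k\|\le4r$. So Lemma 7 applies to $w_k$.

If $\|Pw_k\|<\omega/4$, then $\|Pu_{k+1}\|\le\omega/4+hG\le\omega/2$. Otherwise $hG^2\le\frac\mu4\|Pw_k\|$, and Lemma 7(b) gives

$$\|Pu_{k+1}\|^2\le\|Pw_k\|^2-\tfrac{h\mu}2\|Pw_k\|+h^2G^2\le\big(\|Pw_k\|-\tfrac{h\mu}8\big)^2.$$

The last bracket is positive. Using (8), we conclude that

$$\|Pu_{k+1}\|\le\|Pu_k\|+2\alpha\omega-h\mu/8\le\|Pu_k\|-h\mu/16.$$

In both cases (a) holds and $\|Pu_{k+1}\|\le\omega$. This completes the induction.

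*Part (b).* By (9),

$$\|u_K-p\|^2=\|a-p\|^2-2\sum_{k<K}\eta_k\langle\Xi_k,w_k-p\rangle+E, \tag{11}$$

where

$$E=2\sum_{k<K}\eta_k\langle\Xi_k,w_k-a\rangle+\|u_K-a\|^2.$$

Split $E=E_P+E_Q$ according to $H=V\oplus V^\perp$. Lemma 7(a) and (9) give

$$E_Q\le3(200SLr)^2\le2.4\,\tau\theta\,SLr^2\le\tau SLr^2.$$

To estimate $E_P$, put $v_k=P(u_k-a)$. Then $v_0=0$, $\|v_k\|\le2\omega$, and $v_{k+1}=(1+\alpha)v_k-hP\Xi_k$. Thus

$$2h\langle P\Xi_k,w_k-a\rangle=(1+\alpha)^2\|v_k\|^2-\|v_{k+1}\|^2+h^2\|P\Xi_k\|^2.$$

Multiply by $\eta_k/h$ and sum over $k$, using $\eta_{k-1}=(1+\alpha)\eta_k$ and $\eta_{K-1}=h$. The term $-\|v_K\|^2$ cancels the term $\|v_K\|^2$ in $E_P$. With (8), we obtain

$$E_P=\sum_{k<K}\eta_k\Big(\frac{\alpha(1+\alpha)}h\|v_k\|^2+h\|P\Xi_k\|^2\Big)\le S\Big(\frac{8\alpha\omega^2}h+hG^2\Big)=(0.32\tau+\sigma)SLr^2.$$

Hence $E\le2\tau SLr^2$. Finally, Lemma 6 and (10) give

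$$\langle\Xi_k,w_k-p\rangle\ge L\|w_k-p\|^2\ge\tfrac L2\|a-p\|^2-L\tau r^2.$$

Substituting both estimates in (11) proves (b). ∎

**Theorem 9.** *Assume* (M1)–(M4). *For every choice of subgradients, Algorithm 1 satisfies $\|x^n-x^*\|\le(1-\delta)^nR$. It returns a point of $C$ within distance $\varepsilon$ of $x^*$ after at most*

$$c_0\,(\kappa L)^{15}\Big(\frac G\mu\Big)^4\,\ln\frac R\varepsilon\,\ln\frac G{L\varepsilon} \tag{12}$$

*subgradient evaluations and projections, where $c_0$ is an absolute constant.*

*Proof.* We show by induction that

$$\|z^n\|\le r_n,\qquad \|Pz^n\|\le\omega_n. \tag{13}$$

This holds for $n=0$, because $\mu\le LR$ gives $\omega_0\ge R$.

Assume (13) for some $n$. Then $\|x^n\|\le r$ and $\|z^n-p\|\le2r$. By Lemma 8, each cycle preserves the conditions $\|a-p\|\le2r$ and $\|Pa\|\le\omega$. Iterating Lemma 8(b) gives

$$\|z^{n+1}-p\|^2\le4(1-\sigma)^Jr^2+4\tau r^2\le8\tau r^2=\delta^2r^2.$$

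By Lemma 6, $\|z^{n+1}\|\le(1-\delta)r=r_{n+1}$.

If $\omega_{n+1}\ge r_{n+1}$, the second inequality of (13) for $n+1$ follows at once. Otherwise $r_{n+1}<\mu/(2000L)$, and so

$$\omega\le2\omega_{n+1}<2r_{n+1}<\frac{\mu}{1000L}.$$

We claim that in this case $JKh\mu\ge8\omega$. If $K\ge1/\alpha$, the claim follows from (8). If $K<1/\alpha$, then $S\le3Kh$. Since $JSL\ge1$, we then get $JKh\mu\ge\mu/(3L)\ge8\omega$.

Now apply Lemma 8(a) to all $JK$ consecutive steps:

$$\|Pz^{n+1}\|\le\max\{\omega/2,\ \omega-JKh\mu/16\}=\omega/2\le\omega_{n+1}.$$

This proves (13), and hence $\|x^n\|\le r_n$.

It remains to count the steps. At most $\lceil\delta^{-1}\ln(R/\varepsilon)\rceil$ indices $n$ have $r_n>\varepsilon$. For each of them, (4) and $G\ge10Lr_n$ give $K_n\le5\alpha^{-1}\ln(G/(L\varepsilon))$. Moreover,

$$\delta^{-1}=O\big((\kappa L)^2\big),\qquad J=O\big((\kappa L)^5\theta^{-1}\big),\qquad \alpha^{-1}=O\big((\kappa L)^8\theta^{-3}\big).$$

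Multiplying these bounds gives (12). ∎

The constants need not be known. To choose among several runs without an objective function, we use the comparison rule of Lepskii (1991).

**Corollary 10.** *There is a method that takes only $z^0\in C$ and an integer $t\ge1$ as input, and uses $O(t^2)$ subgradients and projections, with the following property. For every problem satisfying* (M1)–(M4), *there is $t_0$ such that the output lies within distance $3e^{-t/t_0}$ of $x^*$ for all $t\ge t_0$.*

*Proof.* For each integer $j\ge1$ with $j^{51}\le t$, run Algorithm 1 with the constants

$$(M,R,L,\kappa,\mu)=(j,\,j,\,j^4,\,j,\,1/j)$$

and the tolerance $\varepsilon_j=\exp(-t/j^{51})$. Call its output $x_j$. The number of steps does not depend on $f$, and by (12) it is $O(t^2/j^2)$. So the total cost is $O(t^2)$.

Return $x_{\hat\jmath}$, where $\hat\jmath$ is the least index $j$ such that $\|x_j-x_i\|\le2\varepsilon_i$ for every run $i>j$.

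Let $M,R,L,\kappa,\mu$ now denote valid constants for the problem, and let $j\ge M$. Every $g\in A_j(y)$ has the form $(1-j/M)U+(j/M)g'$ with $U,g'\in A_M(y)$. Hence $\|Qg\|^2$ is at most $4j^2/M^2$ times the right side of (2). It follows that there is $j_0$ such that the constants of run $j$ are valid for all $j\ge j_0$.

Take $t\ge t_0:=j_0^{51}$. Theorem 9 gives $\|x_i-x^*\|\le\varepsilon_i$ for all runs $i\ge j_0$. Since $\varepsilon_i$ increases with $i$, we have $\hat\jmath\le j_0$. Therefore $\|x_{\hat\jmath}-x^*\|\le3\varepsilon_{j_0}$. ∎

## 4. Optimality of the complexity bound

We now show that the second logarithm in (12) is necessary. It suffices to consider bifunctions $f(x,y)=\varphi(y)-\varphi(x)$.

A *local oracle* assigns an answer to each continuous convex function $\varphi$ and each point $x\in H$. The answer must be the same for two functions that agree near $x$. For example, it may contain $\varphi(x)$ and the whole set $\partial\varphi(x)$. An algorithm may query arbitrary points of $H$, use randomness, and have unlimited memory and computing time. Oracles and algorithms are assumed measurable.

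**Theorem 11.** *Let $H$ be infinite-dimensional, $C=B(0,1)$, and $m\ge2$ an integer. Consider any randomized algorithm that makes at most $m(m-1)$ calls to a local oracle and returns a point $\hat x$. There is a continuous $1$-strongly convex function $\varphi$ such that:*

(a) *the bifunction $f(x,y)=\varphi(y)-\varphi(x)$ satisfies* (M1)–(M4) *and* (3), *with $(M,R,L,\kappa,\mu)=(5,2,26,1,\frac14)$;*

(b) *$\|\hat x-x^*\|\ge2^{-5m-1}$ with probability at least $9/10$.*

*Consequently, for these constants, the number of queries needed to reach distance $\varepsilon$ is $\Theta(\log^2(1/\varepsilon))$.*

The proof starts from the usual chain for smooth strongly convex minimization (Nesterov, 2004). We hide each of its $m$ links behind a nonsmooth chain of length $m$. The final random rotation is a standard device (Woodworth & Srebro, 2016).

*Proof.* *Step 1: a function of $s=m^2$ variables.* Write the coordinates of $\xi\in\mathbb R^s$ as $\xi_{j,i}$, with $1\le j,i\le m$. We also number them $1,\dots,s$ in lexicographic order. Define

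$$(D\xi)_{j,i}=\xi_{j,i}-\tfrac12\xi_{j,i+1}\quad(i<m),\qquad N(\xi)=\|D\xi\|_2+\tfrac1m\|D\xi\|_1.$$

Let $V_0=\operatorname{range}D^\top$ and $Z=\partial N(0)$. Since $\frac12\|\lambda\|\le\|D^\top\lambda\|\le\frac32\|\lambda\|$ for all $\lambda$, we have

$$V_0\cap B(0,\tfrac12)\subset Z\subset V_0\cap B(0,3). \tag{14}$$

The seminorm $N$ is the support function of $Z$. Also, $\partial N(\xi)\subset Z$, with equality on $\ker D$.

Put $\beta=8^{-m}$. Let $\psi(t)=t^2/2$ for $|t|\le\beta$, and $\psi(t)=\beta|t|-\beta^2/2$ otherwise. With the convention $\xi_{0,m}=\beta$, set

$$\Psi(\xi)=\sum_{j=1}^m\psi(\xi_{j,m}-\xi_{j-1,m}),\qquad F=N+\Psi.$$

The gradient $\nabla\Psi$ is $4$-Lipschitz and has norm at most $2\beta\sqrt m$. So $F$ is convex, nonnegative and $4$-Lipschitz.

Let $\gamma=\sum_{i=0}^{m-1}4^{-i}\in[1,\frac43]$. Define numbers $t_j$ by

$$t_{m+1}=t_m>0,\qquad t_{j-1}=(2+\gamma)t_j-t_{j+1}\quad(j=m,\dots,1),$$

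scaled so that $t_0=\beta$. Backward induction gives $2t_j\le t_{j-1}\le4t_j$ for $1\le j\le m$. Put $\xi^*_{j,i}=2^{i-m}t_j$. Then

$$D\xi^*=0,\qquad \|\xi^*\|\le\beta,\qquad \xi^*_{m,m}=t_m\ge2^{-5m}.$$

The recurrence says precisely that $g^*:=\xi^*+\nabla\Psi(\xi^*)$ is orthogonal to $\ker D$. Thus $g^*\in V_0$. Moreover, $\|g^*\|\le\beta(1+2\sqrt m)\le\frac14$.

*Step 2: coordinates are revealed one at a time.* For $1\le k\le s$, let

$$F_k(\xi)=\inf\{F(\zeta):\ \zeta_l=\xi_l\text{ for all }l\le k\}.$$

The function $F_k$ is convex and $4$-Lipschitz, and it depends only on the first $k$ coordinates. Also, $0\le F_k\le F=F_s$. We claim that

$$\xi_l=0\text{ for all }l\ge k\quad\Longrightarrow\quad F_k(\xi)=F(\xi). \tag{15}$$

It suffices to find a subgradient of $F$ at $\xi$ supported on the first $k$ coordinates. Let $k$ correspond to $(j,i)$, and write $\mathbf 1_{j,l}$ for the coordinate vectors.

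All entries of $D\xi$ with index at least $k$ vanish. Giving them zero multipliers produces a subgradient of $N$ supported on the first $k$ coordinates. Beyond these coordinates, $\nabla\Psi(\xi)$ has at most one nonzero component, namely $b\mathbf 1_{j,m}$ with $|b|\le\beta$, and this occurs only if $i<m$. Now

$$\sum_{l=i}^{m-1}b\,2^{m-l}\big(\mathbf 1_{j,l}-\tfrac12\mathbf 1_{j,l+1}\big)=b\,2^{m-i}\mathbf 1_{j,i}-b\mathbf 1_{j,m}.$$

Since $|b|2^{m-l}\le4^{-m}\le1/m$, these coefficients are admissible multipliers for the term $\frac1m\|D\xi\|_1$. Using them removes the component $b\mathbf 1_{j,m}$. This proves (15).

*Step 3: a stable version.* Let $s_0=m(m-1)$. Multiplying the last block of $\xi^*$ by $t_{m-1}/t_m$ keeps $N=0$ and strictly decreases $\Psi$. Hence $F_k(\xi^*)<F(\xi^*)$ for $k\le s_0$. So there are $\varrho\in(0,1)$ and $\epsilon_0>0$ such that $F_k\le F-\epsilon_0$ on $B(\xi^*,\varrho)$ for all $k\le s_0$.

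Choose $\nu>0$ with $s\nu\le\min\{\epsilon_0,\varrho^2/8,t_m/2\}$. For $k\le s_0$, set

$$\tilde F_k=\max_{l\le k}\big(F_l+(s-l)\nu\big),\qquad\text{and let}\quad \tilde F=\max\{F,\tilde F_{s_0}\}.$$

Then $F\le\tilde F\le F+s\nu$, and $\tilde F=F$ on $B(\xi^*,\varrho)$.

Suppose that $k\le s_0$ and that $|\xi_l|\le\nu/(10m)$ for all $l\ge k$. Setting these coordinates to zero moves $\xi$ by at most $\nu/10$. So (15) gives $F(\xi)\le F_k(\xi)+0.8\nu$. Every term with index $l>k$, including $F=F_s$, is therefore strictly smaller at $\xi$ than the $k$-th term. Thus

$$\tilde F=\tilde F_k\quad\text{near }\xi. \tag{16}$$

We also claim that

$$\operatorname{dist}\big(g-\nabla\Psi(\xi),Z\big)\le\|\xi-\xi^*\|\quad\forall\xi\in\mathbb R^s,\ g\in\partial\tilde F(\xi). \tag{17}$$

The left side is zero when $\|\xi-\xi^*\|<\varrho$. In general, put $q=g-\nabla\Psi(\xi)$. The subgradient inequality, the subadditivity of $N$ and the smoothness of $\Psi$ give

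$$\langle q,u\rangle\le N(u)+2\|u\|^2+s\nu\quad\forall u\in\mathbb R^s.$$

Taking $u=\frac14(q-\Pi_Z(q))$ yields $\operatorname{dist}(q,Z)^2\le8s\nu\le\varrho^2$. This proves (17).

*Step 4: the instance.* Take orthonormal vectors $e_1,\dots,e_s\in H$, and let $W\xi=\sum_l\xi_le_l$. Define

$$\varphi(x)=\tfrac12\|x\|^2+\max\big\{\tilde F(W^*x),\ 8(\|x\|-2)\big\}.$$

Since $0\le\tilde F(\xi)\le1+4\|\xi\|$, the first entry of the maximum is the larger when $\|x\|<2$. The second is the larger when $\|x\|\ge5$.

Put $x^*=W\xi^*$ and $V=WV_0$. Then $A(x^*)=W(g^*+Z)$. By (14),

$$V\cap B(0,\tfrac14)\subset A(x^*)\subset V.$$

In particular, $x^*$ is the solution. Condition (M1) holds with $M=5$ and $R=2$. Condition (M2) holds because $f$ is monotone, and strong convexity gives (M3) with $\kappa=1$.

By (17), $d(T(y),A(x^*))\le(1+4+1)\|y-x^*\|$ for $y\in C$. Nonzero normal vectors occur only when $\|y\|=1$. There they contribute at most $2M=10\le20\|y-x^*\|$. So (3), and hence (M4), holds with $L=26$. This proves (a) for every choice of the vectors $e_l$.

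*Step 5: random rotation.* Choose $(e_1,\dots,e_s)$ as a uniformly distributed orthonormal frame in a fixed subspace of large dimension $s'$. Define $\varphi_k$ like $\varphi$, with $\tilde F_k$ in place of $\tilde F$. It depends only on $e_1,\dots,e_k$.

We may assume that the algorithm makes exactly $s_0$ queries. Consider an auxiliary run in which the $k$-th query $x_k$ is answered for $\varphi_k$. Denote its output by $x_{s_0+1}$. Each $x_k$ depends only on the random seed and on $e_1,\dots,e_{k-1}$. Conditionally on these, each $e_l$ with $l\ge k$ is uniform on the unit sphere of a space of dimension at least $s'-s$. So the conditional mean of $\langle x_k,e_l\rangle^2$ is at most $\|x_k\|^2/(s'-s)$.

For $s'$ large, Chebyshev's inequality and a union bound show that, with probability at least $9/10$,

$$|\langle x_k,e_l\rangle|\le\frac{\nu}{50m}\|x_k\|\quad\text{for all }k\le s_0+1\text{ and }k\le l\le s. \tag{18}$$

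Assume (18), and let $k\le s_0$. If $\|x_k\|\le5$, then $\varphi=\varphi_k$ near $x_k$ by (16). If $\|x_k\|>5$, both functions equal $\frac12\|x\|^2+8(\|x\|-2)$ near $x_k$. Hence the true run coincides with the auxiliary run, and $\hat x=x_{s_0+1}$.

If $\|\hat x\|>5$, then $\|\hat x-x^*\|>4$. Otherwise, (18) gives

$$\|\hat x-x^*\|\ge\langle x^*-\hat x,e_s\rangle\ge t_m-\nu\ge2^{-5m-1}.$$

Averaging over frames shows that (b) holds for some fixed frame. The last assertion follows by taking the largest $m$ with $2^{-5m-1}>\varepsilon$ and comparing with Theorem 9. ∎

## 5. Examples

In this section, constants are adjusted as needed to meet the normalization of Section 3.

**Example 1 (maxima of smooth functions).** Let $C$ be bounded, and let

$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x).$$

Here $F$ is monotone and Lipschitz, and $\varphi$ is a maximum of finitely many convex functions with Lipschitz gradients. Suppose that $F+\partial\varphi$ is strongly monotone, that $x^*\in\operatorname{int}C$, and that $0\in\operatorname{ri}(F(x^*)+\partial\varphi(x^*))$.

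Near $x^*$, only pieces active at $x^*$ can be active, so (3) holds there. Away from $x^*$, it holds because $A_M$ is bounded. Thus (M1)–(M4) are satisfied. The bifunction of Example 1 in (Van Thang, 2023) has this form, with $F=0$ and two pieces. Here the feasible set is no longer required to lie inside the kink.

**Example 2 (convex minimization).** Let $f(x,y)=\varphi(y)-\varphi(x)$, where $\varphi$ is convex on $H$ and Lipschitz on a neighbourhood of the bounded set $C$. Suppose that $x^*\in\operatorname{int}C$ and that, for some closed subspace $V$,

$$\varphi(y)-\varphi(x^*)\ge\max\{\mu\|P(y-x^*)\|,\ \kappa^{-1}\|y-x^*\|^2\}\quad(y\in C),$$

$$\varphi(x^*+u)-\varphi(x^*)\le L_0\|u\|^2\quad(u\in V^\perp\text{ small}).$$

The second inequality holds, for instance, if $\varphi$ is $C^2$ on a $C^2$ manifold tangent to $V^\perp$ at $x^*$.

Only (2) needs proof. Take $g\in A_M(y)$ and put $t=\|Qg\|$. Test the inequality of Lemma 2 at $x^*+\lambda Qg$, where $\lambda>0$ is small and independent of $y$ and $g$. This gives $\lambda t^2-L_0\lambda^2t^2\le\langle g,y-x^*\rangle$, and so

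$$\tfrac\lambda2t^2\le3M\|P(y-x^*)\|+2t\|y-x^*\|. \tag{19}$$

By Young's inequality,

$$t^2\le\frac{12M}\lambda\|P(y-x^*)\|+\frac{16}{\lambda^2}\|y-x^*\|^2.$$

This implies (2) for large $L$.

**Example 3 (a nonmonotone problem).** Let $C=B(0,1)$, and let $V\ne\{0\}$ be a closed subspace. Let $\mathcal R$ be a skew-adjoint isometry that commutes with $P$. Put

$$f(x,y)=(2-\|x\|)\big(\langle\mathcal Rx,y-x\rangle+\|Py\|-\|Px\|\big).$$

The second factor is antisymmetric in $(x,y)$, and on $C$ its modulus is at most $2\|x-y\|$. So $f$ is pseudomonotone and $2$-hypomonotone. It is not monotone, since $f(0,y)+f(y,0)=\|y\|^2$ for $y\in V\cap C$.

Here $x^*=0$ and $A(0)=V\cap B(0,2)$. Every $g\in A(y)$ satisfies $\langle g,\mathcal Ry\rangle\ge\|y\|^2$. Hence (M1)–(M4) hold with $(M,R,L,\kappa,\mu)=(4,2,10,1,2)$.

Our last result shows that the assumptions are typical for monotone semialgebraic problems. Its use of the constant rank theorem follows the approach to generic semialgebraic optimization in (Bolte et al., 2011; Drusvyatskiy et al., 2016).

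**Theorem 12.** *Let $H=\mathbb R^s$. Suppose that $C$ is compact and semialgebraic, and that $f$ is continuous, semialgebraic and monotone. Then, for all $b$ in an open set of full measure, the bifunction*

$$f_b(x,y)=f(x,y)-\langle b,y-x\rangle$$

*satisfies* (M1)–(M4), *with constants depending on $b$.*

*Proof.* The solution set of the problem for $f_b$ is $X(b)=A^{-1}(b)$. It is nonempty by Ky Fan's inequality. Conditions (M1) and (M2) follow from continuity, compactness and monotonicity.

The map $X$ is monotone and defined everywhere, so it is single-valued almost everywhere (Zarantonello, 1973). It is also semialgebraic. By $C^2$ cell decomposition (van den Dries, 1998), there is an open set of full measure on which $X$ is single-valued, of class $C^2$ and of locally constant rank. Fix $b$ in this set. After replacing $f$ by $f_b$ and translating, we may assume that $b=0$ and $x^*=X(0)=0$.

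Since $X$ is Lipschitz near $0$ and has bounded range, (M3) holds.

Let $D=X'(0)$ and $V=\ker D$. Monotonicity gives $D+D^\top\succeq0$, and therefore $\ker D=\ker D^\top$. So $D$ maps $V^\perp$ bijectively onto itself.

By the constant rank theorem, the set $A(0)=\{g:0\in X(g)\}$ is, near $0$, a manifold with tangent space $V$ at $0$. This set is also convex, so it lies in $V$. Having the same dimension as $V$, it contains $V\cap B(0,\mu)$ for some $\mu>0$.

It remains to prove (2). Let $g\in A_M(y)$ and $t=\|Qg\|\le3M$. For small $\lambda>0$, let $g'\in V^\perp$ solve $Dg'=\lambda Qg$, and put $y'=X(g')$. By Taylor's formula,

$$\|g'\|\le c_1\lambda t,\qquad \|y'\|\le c_1\lambda t,\qquad \|y'-\lambda Qg\|\le c_1\lambda^2t^2,$$

where $c_1$ does not depend on $y$, $g$ or $\lambda$. Monotonicity gives $\langle g,y'\rangle\le\langle g,y\rangle-\langle g',y\rangle+\langle g',y'\rangle$. Hence

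$$\lambda t^2-3Mc_1\lambda^2t^2\le3M\|Py\|+(1+c_1\lambda)t\|y\|+c_1^2\lambda^2t^2.$$

For a sufficiently small fixed $\lambda$, this gives (19). As in Example 2, (2) follows. ∎

## 6. Conclusions

For pseudomonotone equilibrium problems satisfying (M1)–(M4), a one-sided Lipschitz condition at the solution is enough for an inertial subgradient projection algorithm to reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps. No method with local information has a better dimension-free order in $\varepsilon$. The assumptions are generic for continuous monotone semialgebraic problems on compact sets. We have not determined the best dependence on the condition numbers $\kappa L$ and $G/\mu$.

## References

Blum, E., & Oettli, W. (1994). From optimization and variational inequalities to equilibrium problems. *The Mathematics Student*, *63*, 123–145.

Bolte, J., Daniilidis, A., & Lewis, A. S. (2011). Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, *36*, 55–70.

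Combettes, P. L., & Hirstoaga, S. A. (2005). Equilibrium programming in Hilbert spaces. *Journal of Nonlinear and Convex Analysis*, *6*, 117–136.

Davis, D., & Jiang, L. (2025). A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Foundations of Computational Mathematics*, *25*.

Drusvyatskiy, D., Ioffe, A. D., & Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, *26*, 513–534.

Gelfand, I. M., & Tsetlin, M. L. (1961). The principle of nonlocal search in automatic optimization systems. *Doklady Akademii Nauk SSSR*, *137*, 295–298.

Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods. *Mathematical Programming*, *13*, 329–347.

Han, X. Y., & Lewis, A. S. (2023). Survey descent: A multipoint generalization of gradient descent for nonsmooth optimization. *SIAM Journal on Optimization*, *33*, 36–62.

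Lemaréchal, C., Oustry, F., & Sagastizábal, C. (2000). The U-Lagrangian of a convex function. *Transactions of the American Mathematical Society*, *352*, 711–729.

Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, *35*, 454–466.

Leventhal, D. (2009). Metric subregularity and the proximal point method. arXiv:0902.4200.

Lewis, A. S. (2002). Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, *13*, 702–725.

Nemirovski, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, *14*, 877–898.

Tseng, P. (1995). On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, *60*, 237–252.

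van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

Van Thang, T. (2023). A new inertial subgradient projection algorithm for solving pseudomonotone equilibrium problems. DOI: 10.59907/daujs.2.English Edition.2023.202.

Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, *29*.

Zarantonello, E. H. (1973). Dense single-valuedness of monotone operators. *Israel Journal of Mathematics*, *15*, 158–166.

Zhang, Z., & Sra, S. (2025). Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. arXiv preprint.
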